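# Exact rates for the normal approximation of a chance constrained program with lattice data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the program of van de Panne and Popp, which has m ≥ 2 variables, a linear objective and a single linear chance constraint. Its normal coefficient vector is replaced by a normalized sum of n independent, identically distributed lattice vectors with finite fourth moments. Stability theory gives the rate $n^{-1/2}$ for optimal values and $n^{-1/4}$ for optimal solutions. We determine the exact rate of the solutions, in the sense of the upper limit, from the Diophantine properties of the unperturbed solution. The error is never $O(n^{-1/2})$. Its exponent is $m/(2m+2)$ for almost every cost vector and $1/4$ for a residual set of cost vectors. If the cost vector is random and has a density, then with probability tending to one the perturbed solution is a multiple of an integer vector, and the rescaled angular error has a limit law given by a random affine lattice.

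*AMS Subject Classifications:* 90C15, 90C31, 60F05, 11J13.

*Key words:* Chance constrained problem, quantitative stability, central limit theorem, Diophantine approximation, random lattice.

## 1. Introduction

A normal distribution in a chance constraint is often justified by the central limit theorem. This paper asks how accurate the resulting decision is. We study the model of van de Panne and Popp [9],

$$P(\nu):\qquad \min\{c^Tx:\ x\in\mathbb R^m,\ \nu(\{z: z^Tx\ge b\})\ge p_0\},$$

where $m\ge2$ and $\nu$ is a probability measure on $\mathbb R^m$. Its optimal value is $\varphi(\nu)$ and its set of global minimizers is $\psi(\nu)$. The unperturbed measure is $\mu=N(a,\Sigma)$ with $\Sigma$ nonsingular. We write $\sigma(x)=(x^T\Sigma x)^{1/2}$ and $\kappa=\Phi^{-1}(p_0)$, where $\Phi$ is the standard normal distribution function. The standing assumptions are:

**(A1)** $b>0$, $p_0\in(\frac12,1)$, $c\ne0$, and $P(\mu)$ has a global minimizer $x^*$.

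**(A2)** $\xi,\xi_1,\xi_2,\dots$ are independent and identically distributed in $\mathbb Z^m$, with covariance $\Sigma$ and $E\|\xi\|^4<\infty$. The differences of points of the support of $\xi$ generate $\mathbb Z^m$.

Every nondegenerate lattice distribution with finite fourth moments takes the form (A2) in suitable affine coordinates. Let $\mu_n$ be the distribution of

$$a+n^{-1/2}\sum_{j=1}^n(\xi_j-E\xi).$$

Römisch and Schultz [12, Corollary 5.9] proved that the localized optimal value is Lipschitzian at $\mu$, and the localized solution set upper semicontinuous, with respect to

$$\alpha(\mu,\nu)=\sup\{|\mu(B)-\nu(B)|: B\text{ convex and Borel}\}.$$

Their conclusions suggest combining such results with rates in limit theorems. In our case $\alpha(\mu,\mu_n)$ has exact order $n^{-1/2}$. The upper bound is the Berry–Esseen theorem for convex sets [1], and the lower bound holds because some hyperplane carries that much $\mu_n$-mass.

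Later work quantified the upper semicontinuity by growth conditions; see the survey [11]. Quadratic growth gives the Hölder exponent $\frac12$ (cf. Proposition 2.1), hence $\|x_n-x^*\|=O(n^{-1/4})$ for $x_n\in\psi(\mu_n)$. For random right-hand sides, Henrion and Römisch [7] obtained Hölder estimates, and Lipschitz estimates under further conditions on the program and the perturbed measures. A Lipschitz estimate would give $O(n^{-1/2})$ here.

We determine how far the rate $n^{-1/4}$ can be improved under (A1) and (A2).

- The error $\|x_n-x^*\|$ is $o(n^{-1/4})$ for every instance and $O(n^{-1/2})$ for none.
- If $x^*$ is a multiple of an integer vector, the exact order is $(\log n/n)^{1/2}$.
- Otherwise the exact exponent is $(1+\omega)/(2+4\omega)$, where $\omega\in[1/(m-1),\infty]$ is the exponent of simultaneous rational approximation of the line $\mathbb Rx^*$. For almost every $c$ this is $m/(2m+2)$, which is $\frac13$ in the plane.
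- No rate faster than $n^{-1/4}$ holds for all $c$.

Orders are meant here in the sense of the upper limit (Theorem 4.4, Corollary 4.5). For a random cost vector with a density we also prove a limit law along the full sequence (Theorem 5.3). With probability tending to one, $x_n$ is then exactly proportional to a primitive integer vector of length of order $n^{(m-1)/(2m+2)}$.

The mechanism is as follows. In the direction of a primitive integer vector $k$, the quantile that defines the constraint is rounded to a grid with mesh of order $1/(\sqrt n\|k\|)$. A favourable rounding saves that amount, while turning away from $x^*$ by an angle $d$ costs about $d^2$.

The closest probabilistic work concerns a fixed direction. Bobkov [2], building on Esseen [5], related the error in the one-dimensional central limit theorem to Diophantine properties of the atoms, and Proposition 3.1 follows that method. Dolgopyat and Fernando [3] described the error of Edgeworth expansions for randomly chosen atoms by a random lattice with a random character. In $P(\mu_n)$ the direction is chosen by the optimization, which selects exceptional directions depending on $n$. Our equidistribution argument in Section 5 follows the idea of Elkies and McMullen [4].

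Section 2 reduces the program to the minimization of a quantile over the sphere. Section 3 describes the quantiles of lattice sums uniformly in the direction. The rates are proved in Section 4 and the limit law in Section 5.

## 2. Reduction to a problem on the sphere

The letter $C$ denotes positive constants that may change from line to line. They may depend on the data of the program and on the distribution of $\xi$. We always take $n$ sufficiently large.

In all proofs we replace $x$ by $\Sigma^{1/2}x$ and multiply $z,a,c$ by $\Sigma^{-1/2}$. The covariance becomes the identity, $\alpha$ is unchanged, and the integer decision vectors become the lattice $L=\Sigma^{1/2}\mathbb Z^m$. We write $\hat x=x/\|x\|$ and $u^*=x^*/\|x^*\|$.

The constraint of $P(\mu)$ now reads $a^Tx-\kappa\|x\|\ge b$, and $2x^*$ is a Slater point. By the Kuhn–Tucker conditions, the constraint is active at $x^*$ and $c=\lambda(a-\kappa u^*)$ with $\lambda>0$. We scale $c$ so that

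$$c=a-\kappa u^*,\qquad c^Tu^*=b/\|x^*\|>0.$$

For a unit vector $u$, let $q_\nu(u)$ be the smallest $p_0$-quantile of $u^T(a-z)$ under $\nu$. Put

$$H_\nu(u)=q_\nu(u)-\kappa u^Tu^*=\tfrac\kappa2\|u-u^*\|^2+q_\nu(u)-\kappa.$$

On $U=\{u:\|u\|=1,\ c^Tu\ge\frac12c^Tu^*\}$ define

$$\rho(u)=c^Tu^*/c^Tu,\qquad J_\nu(u)=\rho(u)H_\nu(u).$$

The function $\rho$ is Lipschitzian and lies between two positive constants, and $\rho(u^*)=1$.

**Proposition 2.1.** *Let $\alpha=\alpha(\mu,\nu)$ be sufficiently small. Then $J_\nu$ attains its minimum on $U$, and $\psi(\nu)$ consists of the points $x=bu/(c^Tu-H_\nu(u))$ with $u$ a minimizer. Moreover $|\min J_\nu|\le C\alpha$ and*

$$\varphi(\nu)=\varphi(\mu)\big(1-b^{-1}\|x^*\|\min J_\nu\big)^{-1},\tag{2.1}$$

$$C^{-1}\|u-u^*\|\le\|x-x^*\|\le C(\|u-u^*\|+\alpha),\qquad \|u-u^*\|\le C\alpha^{1/2}.\tag{2.2}$$

**Proof.** Half-spaces are convex, so $|q_\nu-\kappa|\le C\alpha$. The origin is infeasible, and $ru$ with $r>0$ is feasible if and only if $r(c^Tu-H_\nu(u))\ge b$. The ray through $u^*$ therefore contains a feasible point of cost $b+O(\alpha)$.

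For $u\notin U$ we have $H_\nu(u)\ge1/C$, so feasible points on such rays cost at least $b+1/C$. For $u\in U$, the ray contains feasible points if and only if $J_\nu(u)<c^Tu^*$. The cheapest is the stated $x$, and it costs $b/(1-J_\nu(u)/c^Tu^*)$.

The probability $\nu(u^T(a-z)\le t)$ is upper semicontinuous in $(u,t)$. Hence $q_\nu$ is lower semicontinuous and the minimum is attained. A minimizer satisfies $-C\alpha\le J_\nu(u)\le J_\nu(u^*)\le C\alpha$. Thus $|H_\nu(u)|\le C\alpha$, and (2.2) follows. □

The last inequality in (2.2) is the usual consequence of quadratic growth. Taking $\nu=\mu$ recovers the uniqueness of $x^*$ [12, Lemma 5.8].

**Remark 2.2.** Fix all data except $c$. The map $(\lambda,u^*)\mapsto\lambda(a-\kappa u^*)$ is a bijection from $\{\lambda>0,\ a^Tu^*>\kappa\}$ onto the set $\mathcal C$ of cost vectors satisfying (A1). Its differential is nonsingular, since $(a-\kappa u^*)^Tu^*\neq0$. So $\mathcal C$ is open, and statements about null sets, residual sets and densities pass between $c$ and $u^*$. The constants in Proposition 2.1 are uniform for $u^*$ in compact subsets of $\{a^Tu^*>\kappa\}$.

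## 3. Quantiles of lattice sums

Nothing in this section depends on $c$. Put

$$N=\sqrt n,\qquad \zeta_j=-\Sigma^{-1/2}\xi_j,\qquad \bar\zeta=E\zeta_1,\qquad Y_n=N^{-1}\sum_{j\le n}(\zeta_j-\bar\zeta).$$

Then $q_{\mu_n}(u)$ is the smallest $p_0$-quantile of $u^TY_n$. Let $m_3(u)=E(u^T(\zeta_1-\bar\zeta))^3$ and $\gamma(u)=(\kappa^2-1)m_3(u)/6$. We study the remainder of the Cornish–Fisher expansion,

$$e_n(u)=q_{\mu_n}(u)-\kappa-\gamma(u)/N.$$

Let $f_n$ be the characteristic function of $Y_n$. By (A2), the modulus of the characteristic function of $\zeta_1$ is $2\pi L$-periodic and equals one only on $2\pi L$, where its maxima are nondegenerate. Hence, for some $\varepsilon_0\in(0,\frac14]$,

$$|f_n(\eta)|\le\exp(-\varepsilon_0\operatorname{dist}(\eta,2\pi NL)^2).$$

Put $\ell=(5\varepsilon_0^{-1}\log n)^{1/2}$ and $g_n(\eta)=e^{-\|\eta\|^2/2}(1-i\,m_3(\eta)/(6N))$. Taylor's formula and the last bound give

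$$|f_n(\eta)-g_n(\eta)|\le Cn^{-1}\|\eta\|e^{-\|\eta\|^2/4}\quad\text{if }\|\eta\|\le\ell,\tag{3.1}$$

$$|f_n(\eta)|+|g_n(\eta)|\le Cn^{-5}\quad\text{if }\operatorname{dist}(\eta,2\pi NL)\ge\ell.\tag{3.2}$$

The function $s\mapsto g_n(su)$ is the Fourier–Stieltjes transform of

$$G_n(u,t)=\Phi(t)-m_3(u)(t^2-1)\Phi'(t)/(6N).$$

For $|s|\le1$ we have

$$G_n(u,\kappa+\gamma(u)/N+s)=p_0+\Phi'(\kappa)s+O(s^2+1/n).\tag{3.3}$$

We use Esseen's inequality [5]. Let $F$ be a distribution function, and let $G$ have bounded variation, a bounded derivative and the same limits at $\pm\infty$. If $f,g$ are their transforms, then for all $T>0$

$$\sup|F-G|\le\int_{-T}^T\frac{|f(s)-g(s)|}{|s|}\,ds+\frac{C\sup|G'|}T.$$

Linearly independent $k,k'\in L$ span a parallelogram of area at least $1/C$, so

$$\sin\angle(k,k')\ge\frac1{C\|k\|\|k'\|}.\tag{3.4}$$

Call a primitive vector $k\in L$ *short* if $\|k\|\le N/\ell^2$. Its *cap* $Z_n(k)$ consists of the unit vectors

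$$u=\frac{k+\tau v/N}{\|k+\tau v/N\|},\qquad 0\le\tau\le\ell,\quad v\perp k,\quad\|v\|=1.\tag{3.5}$$

For these, $\|u-\hat k\|\le\tau/(N\|k\|)$. The angular radii of two caps add up to at most $2/(\ell\|k\|\|k'\|)$, so the caps are pairwise disjoint by (3.4). Put $D_n(u)=\|k\|$ if $u\in Z_n(k)$, and $D_n(u)=N/\ell^2$ if $u$ lies in no cap.

**Proposition 3.1.** *For every unit vector $u$, $|e_n(u)|\le C/(ND_n(u))$.*

**Proof.** Put $T=ND_n(u)$, so that $N/C\le T\le n$. We claim that (3.2) applies to $\eta=su$ for $\ell\le|s|\le T$.

Otherwise $\|su-2\pi Nk'\|<\ell$ for some $s\in[\ell,T]$ and $k'\in L\setminus\{0\}$. Then $\|k'\|<D_n(u)$ and $\angle(u,k')\le\arcsin(\ell/(2\pi N\|k'\|))$. Hence $u$ lies in the cap of the primitive vector on the ray through $k'$. This contradicts the definition of $D_n(u)$.

Esseen's inequality now gives $\sup_t|P(u^TY_n\le t)-G_n(u,t)|\le C/T$. Apply (3.3) with $s=\pm C'/T$ and $C'$ large. □

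Inside a cap we need the sign of $e_n$ as well. For $x\ne0$ put

$$y_n(x)=n\,x^T\bar\zeta+\|x\|(N\kappa+\gamma(\hat x)).$$

With $W$ standard normal, let $A_\tau(t)=\frac12+E\lfloor t-\tau W\rfloor$.

**Proposition 3.2.** *Let $k\in L$ be primitive with $\|k\|\le N^{1-1/m}$, and let $\tau,v$ be as in (3.5). Put $M=N\|k\|$, $y=y_n(k)$, $S=\sum_{j\le n}k^T\zeta_j$ and $V=v^TY_n$. Then, uniformly in $k,\tau,v$ and $|t-y|\le2$,*

$$P(S+\tau V\le t)=p_0+\frac{\Phi'(\kappa)}M\Big(A_\tau(t)-y+O(N^{-1/(2m)})\Big).$$

**Proof.** Put $T=N^{1/m}/\ell$. Every $\eta=s\hat k+s'v$ with $|s|\le\pi M$ and $|s'|\le T$ is covered by (3.1) or (3.2). Indeed, the nonzero points of $2\pi NL$ on the line $\mathbb Rk$ have norm at least $2\pi M$. By (3.4), the points off that line have distance at least $N^{1/m}/C$ from it.

The variable $S$ is integer valued. With $t_j=(j-nk^T\bar\zeta)/M$, Fourier inversion gives, for integers $j$,

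$$E[1_{\{S=j\}}e^{is'V}]=\frac1{2\pi M}\int_{-\pi M}^{\pi M}e^{-ist_j}f_n(s\hat k+s'v)\,ds.\tag{3.6}$$

*Step 1: the case $\tau=0$.* Summing (3.6) with $s'=0$ yields

$$P(j_1<S\le j)=\frac1{2\pi}\int_{-\pi M}^{\pi M}\frac{e^{-ist_{j_1+1/2}}-e^{-ist_{j+1/2}}}{2iM\sin(s/2M)}f_n(s\hat k)\,ds.$$

On this range $|2M\sin(s/2M)|\ge2|s|/\pi$ and $|(2M\sin(s/2M))^{-1}-s^{-1}|\le C|s|/M^2$. We may therefore replace, in turn, $f_n$ by $g_n$, the denominator by $is$, and the range by $\mathbb R$. The total error is $O(1/n)$, uniformly in $j_1$ and $j$. Letting $j_1\to-\infty$ gives $P(S\le j)=G_n(\hat k,t_{j+1/2})+O(1/n)$. For $j_0=\lfloor t\rfloor$, (3.3) then shows

$$P(S\le j_0)=p_0+\Phi'(\kappa)(j_0+\tfrac12-y)/M+O(1/n).\tag{3.7}$$

Since $M/n\le N^{-1/m}$, this settles the case $\tau=0$.

*Step 2: conditional distributions.* Let $|j-y|\le\ell^5$, so that $t_j=\kappa+O(\ell^5/N)$. By (3.1) and (3.2), the expression (3.6) equals

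$$M^{-1}\big(\Phi'(t_j)e^{-s'^2/2}+O(1/N)\big)\qquad(|s'|\le T).$$

So the characteristic function of $V$ given $S=j$ differs from $e^{-s'^2/2}$ by $O(1/N)$ on $[-T,T]$. The difference is also at most $CM|s'|$, because $E[\,|V|\mid S=j]\le1/P(S=j)\le CM$. Esseen's inequality bounds the distance between the conditional distribution function and $\Phi$ by $C(N^{-1}\log n+1/T)$. Thus, for every half-line $I$,

$$P(S=j,\ V\in I)=\frac{\Phi'(\kappa)}M\big(P(W\in I)+O(\ell N^{-1/m})\big).\tag{3.8}$$

*Step 3: the case $\tau>0$.* We have

$$P(S+\tau V\le t)-P(S\le j_0)=\sum_{j>j_0}P(S=j,\ \tau V\le t-j)-\sum_{j\le j_0}P(S=j,\ \tau V>t-j).$$

The terms with $|j-y|>\ell^5$ contribute at most $P(|V|>\ell^3)$, which is $O(1/n)$. To see this, note that all $\|\zeta_j-\bar\zeta\|\le N$ with probability $1-O(1/n)$. The sum truncated at this level has mean $O(1/n)$ after normalization, and Bernstein's inequality bounds its tail by $2\exp(-\ell^3/C)$.

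Apply (3.8) to the remaining $O(\ell^5)$ terms, and use

$$\sum_{j>j_0}P(\tau W\le t-j)-\sum_{j\le j_0}P(\tau W>t-j)=E\lfloor t-\tau W\rfloor-j_0.$$

Here too the terms with $|j-y|>\ell^5$ contribute $O(1/n)$. Adding (3.7) gives the assertion, since $\ell^6N^{-1/m}\le N^{-1/(2m)}$. □

Let $\langle y\rangle\in[-\frac12,\frac12)$ be the residue of $y$ modulo one. We call $\theta_n(k)=\langle y_n(k)\rangle$ the *phase* of $k$.

**Corollary 3.3.** *Fix $\varepsilon\in(0,\frac14)$ and let $n\ge n_0(\varepsilon)$. Let $k,M$ be as in Proposition 3.2 and $u,\tau$ as in (3.5). Suppose that $\theta=\theta_n(k)$ satisfies $\varepsilon\le|\theta|\le\frac12-\varepsilon$. Then:*

(a) $Me_n(\hat k)=-\theta$.

(b) *If $\theta>0$, then $Me_n(u)\ge-\theta+\varepsilon\tau/(8\ell)$.*

(c) *If $\theta<0$, then $Me_n(u)\ge(2\pi)^{-1}\sin(\pi\varepsilon)\,e^{-2\pi^2\tau^2}-CN^{-1/(2m)}$.*

**Proof.** Let $t^*$ be the smallest $p_0$-quantile of $S+\tau V$, and let $j=y-\theta\in\mathbb Z$. Since $|A_\tau(t)-t|\le\frac12$, Proposition 3.2 gives $|t^*-y|\le1$. From $q_{\mu_n}(u)=(t^*-nk^T\bar\zeta)/(M^2+\tau^2)^{1/2}$ and $|\gamma(u)-\gamma(\hat k)|\le C\tau/M$ we get

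$$Me_n(u)=t^*-y+O(\tau\ell/N).\tag{3.9}$$

For $\tau=0$, Proposition 3.2 gives $P(S\le j-1)<p_0<P(S\le j)$. So $t^*=j$, which proves (a).

For $\tau>0$, the function $A_\tau(t)-t$ is odd, continuous and 1-periodic, so $A_\tau(j)=j$. Also

$$A_\tau'(t)=\sum_{j'\in\mathbb Z}\tau^{-1}\Phi'((t-j')/\tau)\le1+1/\tau.$$

If $\theta>0$ and $t=j+\frac\varepsilon4\min\{\tau,1\}$, it follows that $A_\tau(t)-y\le-\varepsilon/2$. Hence $t^*>t\ge j+\varepsilon\tau/(4\ell)$, and (3.9) gives (b).

On odd 1-periodic functions, Gaussian convolution acts as the Dirichlet heat semigroup of $(0,\frac12)$, which preserves order. On that interval $A_0(t)-t=\frac12-t\ge\sin(2\pi t)/(2\pi)$. Therefore

$$A_\tau(t)-t\ge e^{-2\pi^2\tau^2}\sin(2\pi t)/(2\pi)\qquad(0<t<\tfrac12).$$

Put $s_0=(2\pi)^{-1}\sin(\pi\varepsilon)e^{-2\pi^2\tau^2}\le\varepsilon/2$. If $\theta<0$, oddness gives $A_\tau(t)\le t-s_0$ for $|t-y|\le\varepsilon/2$. Take $t=y+s_0-C'N^{-1/(2m)}$ with $C'$ large. Then $t^*>t$ by Proposition 3.2, and (3.9) gives (c). □

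## 4. Rates of convergence of the solutions

By Proposition 2.1, the optimal directions of $P(\mu_n)$ are the minimizers on $U$ of

$$K_n(u):=J_{\mu_n}(u)-\gamma(u^*)/N=B_n(u)+\rho(u)e_n(u),$$

where

$$B_n(u)=\tfrac\kappa2\rho(u)\|u-u^*\|^2+(\rho(u)\gamma(u)-\gamma(u^*))/N.$$

For $x\neq0$ write $d(x)=\|\hat x-u^*\|$. The last term of $B_n$ is $O(d(u)/N)$, so

$$C^{-1}d(u)^2-C/n\le B_n(u)\le Cd(u)^2+C/n.\tag{4.1}$$

Together with Proposition 3.1 this gives

$$C^{-1}d(u)^2-\frac C{ND_n(u)}\le K_n(u)\le Cd(u)^2+\frac C{ND_n(u)}.\tag{4.2}$$

These constants are uniform in the sense of Remark 2.2. We call $u^*$ *rational* if $u^*=\hat k$ for some $k\in L$, and *irrational* otherwise.

**Lemma 4.1.** *We have $\min K_n\le C\ell^2/n$. There is a constant $C_1$ such that, for every minimizer $u$ with $d(u)\ge C_1\ell/N$, some $k\in L\setminus\{0\}$ satisfies*

$$d(u)^2\le\frac C{N\|k\|},\qquad\tfrac12d(u)\le d(k)\le2d(u).\tag{4.3}$$

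**Proof.** The caps are finitely many disjoint closed sets of diameter at most $C\ell/N$. They cannot cover a connected set of larger diameter. So some $u'$ with $d(u')\le C\ell/N$ lies in no cap, and (4.2) gives $K_n(u')\le C\ell^2/n$.

For a minimizer with $d(u)\ge C_1\ell/N$ and $C_1$ large, (4.2) now yields $d(u)^2\le C/(ND_n(u))$, with $C$ independent of $C_1$. After enlarging $C_1$, this forces $u$ into a cap $Z_n(k)$, and the radius of that cap is at most $d(u)/2$. □

**Lemma 4.2.** *Let $I\subset(-\frac12,\frac12)$ be an interval of positive length. If $N_0$ is sufficiently large and $k\in L$ satisfies $0<\|k\|\le N_0$, then $\theta_n(k)\in I$ for some $n$ with $N_0\le\sqrt n\le2N_0$.*

**Proof.** Van der Corput's estimate [6, Theorem 2.2] says that if $\lambda\le|f''|\le8\lambda$ on an interval of length $X\ge1$, then the sum of $e^{2\pi if(n)}$ over that interval is $O(X\lambda^{1/2}+\lambda^{-1/2})$.

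Take $f(n)=jy_n(k)$ on $[N_0^2,4N_0^2]$, with $j\ne0$ a fixed integer. Then $\lambda$ has order $\|k\|N_0^{-3}$, and the sum is $O(N_0^{3/2})$. By Weyl's criterion, these phases become equidistributed as $N_0\to\infty$, uniformly in $k$. □

**Lemma 4.3.** *Let $u^*$ be irrational. There are constants $\varepsilon_1>0$ and $C_2\ge2$ with the following property. Let $A>0$, and let $k\in L$ be primitive with $d(k)\le A\|k\|^{-m/(m-1)}$ and $\|k\|$ sufficiently large, depending on $A$. Then there is an $n$ with*

$$\varepsilon_1\le N\|k\|d(k)^2\le2\varepsilon_1\tag{4.4}$$

*such that every minimizer of $K_n$ lies within $C\ell/N$ of the direction of some $k'\in L$ with $0<\|k'\|\le C_2\|k\|$.*

**Proof.** Put $N_0=\varepsilon_1/(\|k\|d(k)^2)$. Then $N_0\ge\varepsilon_1A^{-2}\|k\|^{(m+1)/(m-1)}$, so $\|k\|\le N_0^{1-1/m}$. Lemma 4.2 provides $n$ with (4.4) and $\theta_n(k)\in[\frac18,\frac38]$. With $M=N\|k\|$, (4.1) and Corollary 3.3(a) give

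$$MK_n(\hat k)\le C\varepsilon_1+CN^{-1/m}-\rho(\hat k)/8.$$

For small $\varepsilon_1$ this is at most $-1/C$. By (4.2), every minimizer has $D_n(u)\le C_2\|k\|<N/\ell^2$, and so lies in the cap of such a $k'$. □

For $\omega>0$ define, in the original coordinates,

$$l_\omega(x^*)=\liminf_{k\in\mathbb Z^m,\ \|k\|\to\infty}\|k\|^\omega\operatorname{dist}(k,\mathbb Rx^*).$$

The approximation exponent mentioned in Section 1 is the supremum of those $\omega$ for which $l_\omega(x^*)<\infty$.

**Theorem 4.4.** *Assume (A1) and (A2), and choose any $x_n\in\psi(\mu_n)$ for large $n$.*

(i) *If $x^*$ is a multiple of an integer vector, then*

$$0<\limsup_{n\to\infty}\,(n/\log n)^{1/2}\|x_n-x^*\|<\infty.$$

(ii) *Otherwise, let $1/(m-1)\le\omega<\infty$ and $\beta=(1+\omega)/(2+4\omega)$. Then*

$$\limsup_{n\to\infty}\,n^\beta\|x_n-x^*\|$$

*is zero if $l_\omega(x^*)=\infty$, positive and finite if $0<l_\omega(x^*)<\infty$, and infinite if $l_\omega(x^*)=0$.*

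**Proof.** Let $u_n$ be the direction of $x_n$. By (2.2) and $\alpha(\mu,\mu_n)\le C/N$, we may replace $\|x_n-x^*\|$ by $d_n=d(u_n)$.

(i) Suppose $d_n\ge C_1\ell/N$. The vector $k$ in (4.3) has $d(k)>0$, so $d(k)\ge1/(C\|k\|)$ by (3.4). Then (4.3) gives $d_n\le C/N$, which is impossible for large $n$. This proves the upper bound.

For the lower bound, write $u^*=\hat k$ with $k$ primitive. By Lemma 4.2, $\theta_n(k)\in[-\frac38,-\frac18]$ for infinitely many $n$. Fix $\varepsilon_2\in(0,1)$ so small that $\exp(-2\pi^2\varepsilon_2^2\ell^2)\ge N^{-1/(4m)}$. For these $n$ and all $u\in Z_n(k)$ with $\tau\le\varepsilon_2\ell$, Corollary 3.3(c) and (4.1) give

$$K_n(u)\ge C^{-1}N^{-1-1/(4m)}.$$

By Lemma 4.1, none of these $u$ is a minimizer. Hence $d_n\ge\ell/(CN)$.

(ii) The number $l=\liminf_{k\in L,\|k\|\to\infty}\|k\|^{1+\omega}d(k)$ lies between two positive multiples of $l_\omega(x^*)$. It suffices to prove, with $C$ independent of $A$, that

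$$\limsup n^\beta d_n\le CA^{-1/(1+2\omega)}\quad\text{if }0<A<l,\tag{4.5}$$

$$\limsup n^\beta d_n\ge C^{-1}A^{-1/(1+2\omega)}\quad\text{if }l<A<\infty.\tag{4.6}$$

Let $A<l$. Since $\beta<\frac12$, only those $n$ with $d_n\ge C_1\ell/N$ matter. For them, the vectors $k$ in (4.3) satisfy $d(k)\to0$, and so $\|k\|\to\infty$ by irrationality. Eventually $2d_n\ge d(k)\ge A\|k\|^{-1-\omega}$. Inserting this in (4.3) gives $d_n^2\le CN^{-1}(d_n/A)^{1/(1+\omega)}$, which proves (4.5).

Let $A>l$. We first find good approximations that have no much better competitor of comparable length. Put

$$d_{\min}(r)=\min\{d(k):k\in L,\ 0<\|k\|\le r\},\qquad\varepsilon_3=C_2^{-3-\omega}.$$

There are arbitrarily large $r$ with $d_{\min}(r)\le Ar^{-1-\omega}$. Starting from one of them, replace $r$ by $C_2r$ as long as $d_{\min}(C_2r)<\varepsilon_3d_{\min}(r)$. Each replacement preserves the inequality $d_{\min}(r)\le Ar^{-1-\omega}$ and at least halves $r^2d_{\min}(r)$. Whenever a replacement is possible, (3.4) applied to the two minimizing vectors gives $r^2d_{\min}(r)\ge1/C$. So the procedure stops.

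Let $k$ be a primitive vector attaining $d_{\min}(r)$ for the final $r$. Then

$$d(k)\le A\|k\|^{-1-\omega},\qquad d(k')\ge\varepsilon_3d(k)\quad\text{for }k'\in L,\ 0<\|k'\|\le C_2\|k\|.$$

By irrationality we obtain arbitrarily long $k$ in this way. Take $n$ from Lemma 4.3. From (4.4) and $\|k\|\le(A/d(k))^{1/(1+\omega)}$ we get

$$d(k)\ge C^{-1}A^{-1/(1+2\omega)}n^{-\beta}.$$

The lemma also gives $d_n\ge\varepsilon_3d(k)-C\ell/N$. This proves (4.6). □

**Corollary 4.5.** *Fix all data except $c\in\mathcal C$. The following hold for every choice of $x_n\in\psi(\mu_n)$.*

(a) *For every $c$, the error $\|x_n-x^*\|$ is $o(n^{-1/4})$ and is not $O(n^{-1/2})$. Unless $x^*$ is a multiple of an integer vector, it is not $o(n^{-m/(2m+2)})$.*

(b) *For almost every $c$, the error is $O(n^{-\beta})$ for all $\beta<m/(2m+2)$ and for no $\beta>m/(2m+2)$.*

(c) *For every positive sequence $\epsilon_n\to0$, there is a residual set of $c$ for which the error is not $O(\epsilon_nn^{-1/4})$.*

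**Proof.** (a) The rational case follows from Theorem 4.4(i). In the irrational case $\|k\|\to\infty$ in (4.3), which gives $o(n^{-1/4})$. Dirichlet's theorem [13] gives $l_{1/(m-1)}(x^*)<\infty$, and Theorem 4.4(ii) gives the lower bound.

(b) By the Borel–Cantelli lemma, almost every direction has $l_\omega=\infty$ for all $\omega>1/(m-1)$. Apply Theorem 4.4(ii), part (a) and Remark 2.2.

(c) Choose $r_k\in(0,\|k\|^{-3}]$ such that $\epsilon_n\le1/\|k\|$ for all $n\ge1/r_k$. The irrational $u^*$ with $d(k)<r_k$ for infinitely many primitive $k$ form a residual set. Fix such a $u^*$, let $k$ be a long one of these vectors, and take $n$ from Lemma 4.3.

By (3.4), $d(k')\ge d(k)$ whenever $0<\|k'\|\le C_2\|k\|$. By (4.4), $N\ge\varepsilon_1d(k)^{-5/3}$, so $n\ge1/r_k$ and $\ell/N=o(d(k))$. Hence

$$d_n\ge\tfrac12d(k)\ge C^{-1}n^{-1/4}\|k\|^{-1/2}\ge C^{-1}\|k\|^{1/2}\epsilon_nn^{-1/4}.\qquad\square$$

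**Example 4.6.** Let $\xi$ have two independent Poisson components of mean one. Take $a=(2,\frac12)$, $c=(1,0)$, $b=1$ and $p_0=\Phi(1)$. Then $x^*$ is a multiple of $(\sqrt3,1)$. Since $\sqrt3$ is badly approximable, $0<l_1(x^*)<\infty$. Thus $\limsup n^{1/3}\|x_n-x^*\|$ is positive and finite.

**Remark 4.7.** The lattice structure causes the loss. Suppose instead that $\xi$ has finite fourth moments and satisfies Cramér's condition $\limsup_{\|\eta\|\to\infty}|Ee^{i\eta^T\xi}|<1$. The proof of Proposition 3.1 then works with $T=n$. So (4.2) holds with $D_n=N$, and $\|x_n-x^*\|=O(n^{-1/2})$.

## 5. A limit law for random costs

We now describe the solutions along the full sequence. The scales of the angle and of the integer vector will be

$$\delta=\delta_n=\big(\kappa^mn^{m/2}\sqrt{\det\Sigma}\big)^{-1/(m+1)},\qquad Q=Q_n=(\kappa\sqrt n\,\delta_n^2)^{-1}.$$

Here $\Sigma$ is the original covariance matrix. Note that $Q^m\delta^{m-1}$ is the covolume of $L$. Moreover $Q\delta\to0$, $N\delta\to\infty$ and $Q=o(N^{1-1/m})$.

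Let $\mathcal X$ be the space of pairs $(\Lambda,\chi)$, where $\Lambda\subset\mathbb R^{m-1}\times\mathbb R$ is a lattice of covolume one and $\chi:\Lambda\to\mathbb R/\mathbb Z$ is a homomorphism. We identify the pair with

$$\{y\in\mathbb R^m:y^Tk\equiv\chi(k)\text{ for all }k\in\Lambda\},$$

a translate of the dual lattice $\Lambda^*$. Thus $\mathcal X=ASL_m(\mathbb R)/ASL_m(\mathbb Z)$. Under its Haar probability measure, $\Lambda$ is Haar distributed and $\chi$ is uniform given $\Lambda$.

Let $\Lambda_+$ be the set of primitive $k=(w,h)\in\Lambda$ with $h>0$. On $\Lambda_+$ put

$$\theta(k)=\Big\langle\chi(k)+\frac{\|w\|^2}{2h}\Big\rangle,\qquad F(k)=\frac{\|w\|^2}{2h^2}-\frac{\theta(k)}h.$$

Call $(\Lambda,\chi)$ *regular* if $\theta$ omits the values $0$ and $-\frac12$, and $F$ has a unique minimizer $k^*=(w^*,h^*)$, with $F(k^*)<0$ and $w^*\ne0$.

**Lemma 5.1.** *Almost every pair is regular.*

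**Proof.** Almost every $\Lambda$ has no nonzero point with $w=0$ or $h=0$. Fix such a lattice. Distinct points of $\Lambda_+$ are linearly independent, so the $\theta(k)$ are uniform and pairwise independent. Almost surely, the two excluded values do not occur and $F$ is injective.

By Minkowski's theorem, every cylinder $\{\|w\|\le\varepsilon\}$ meets $\Lambda_+$. Hence infinitely many points of $\Lambda_+$ satisfy $\|w\|^2\le h/4$. By pairwise independence, almost surely one of them has $\theta(k)>\frac18$, and then $F(k)<0$.

Finally, $F(k)\le-\varepsilon<0$ implies $h\le1/(2\varepsilon)$ and $\|w\|^2\le h$. Only finitely many points qualify, so the minimum is attained. □

On the open cap $\{u:a^Tu>\kappa\}$ of the sphere, choose rotations $R(u)$ depending smoothly on $u$, with $R(u)u=(0,\dots,0,1)^T$. Define $\iota_{n,u}k=(w,h)$ by $R(u)k=(Q\delta w,Qh)$. Let $X_n(u)\in\mathcal X$ consist of the lattice $\iota_{n,u}L$ and the homomorphism

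$$\iota_{n,u}k\mapsto\nabla y_n(u)^Tk\pmod1.$$

We use two known results.

**(E)** If $u$ has a density on the sphere and $L_0$ has covolume one, then the distribution of $\operatorname{diag}(s,\dots,s,s^{1-m})R(u)L_0$ tends to Haar measure as $s\to\infty$ [8, Section 5].

**(R)** Let $\Gamma$ be a lattice in a connected Lie group $G$. A probability measure on $G/\Gamma$ that is invariant and ergodic under a connected unipotent subgroup is the invariant measure on a closed orbit of a closed connected subgroup containing that unipotent subgroup (Ratner [10]).

**Proposition 5.2.** *Let $u$ have a density supported in a compact subset $\mathcal K$ of $\{a^Tu>\kappa\}$. Then the distribution of $X_n(u)$ tends to Haar measure on $\mathcal X$.*

**Proof.** By (E), the lattice component tends to Haar measure. The fibres of $\mathcal X$ over the space of lattices are compact, so the distributions are tight. Let $\Pi$ be a limit point.

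Fix $v\in\mathbb R^{m-1}$ and define $u'$ by $R(u)u'=(\delta v,(1-\delta^2\|v\|^2)^{1/2})$. The map $u\mapsto u'$ tends to the identity in $C^1$ near $\mathcal K$. Hence the total variation distance between the distributions of $u$ and $u'$ tends to zero.

Put $\Delta=\operatorname{diag}(\delta,\dots,\delta,1)$. As an affine lattice, $X_n(u)=Q\Delta R(u)(L^*+\nabla y_n(u))$. So $X_n(u')$ is the image of $X_n(u)$ under

$$y\mapsto\Delta R(u')R(u)^{-1}\Delta^{-1}y+Q\Delta R(u')\big(\nabla y_n(u')-\nabla y_n(u)\big).\tag{5.1}$$

The matrix $R(u')R(u)^{-1}$ is $I+O(\delta)$, and its last row is $(R(u)u')^T$. Furthermore,

$$\nabla y_n(u')-\nabla y_n(u)=N\kappa(u'-u)+O(\delta),$$

$$R(u')(u'-u)=\big(\delta v+O(\delta^2),\ \tfrac12\delta^2\|v\|^2+O(\delta^4)\big).$$

Since $QN\kappa=\delta^{-2}$ and $Q\delta\to0$, the map (5.1) converges, uniformly for $u\in\mathcal K$, to

$$T_v(y',y_m)=\big(y'+v,\ y_m+v^Ty'+\tfrac12\|v\|^2\big).$$

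Thus $\Pi$ is invariant under the connected unipotent group $\{T_v:v\in\mathbb R^{m-1}\}$.

By Moore's ergodicity theorem, the linear parts of the $T_v$ act ergodically on the space of lattices with Haar measure. Hence almost every ergodic component of $\Pi$ projects to Haar measure. By (R), such a component is the invariant measure on an orbit of a closed connected group $\mathcal H\supset\{T_v\}$.

The linear parts of $\mathcal H$ form a Lie subgroup with an orbit of full measure, so they make up $SL_m(\mathbb R)$. The translations in $\mathcal H$ therefore form an $SL_m(\mathbb R)$-invariant subgroup of $\mathbb R^m$, which is $\{0\}$ or $\mathbb R^m$. In the first case $\mathcal H$ is semisimple, and by complete reducibility it fixes a point of $\mathbb R^m$. But $T_v$ has no fixed point for $v\ne0$. So $\mathcal H=ASL_m(\mathbb R)$, and $\Pi$ is Haar measure. □

**Theorem 5.3.** *Assume (A2) and fix $a,b,p_0$. Let $c$ be a random vector with a density such that (A1) holds almost surely. With probability tending to one, $P(\mu_n)$ has exactly one global minimizer $x_n$, and $x_n$ is a positive multiple of a primitive vector $k_n\in\mathbb Z^m$. Moreover,*

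$$\left(\frac{\angle(x_n,x^*)}{\delta_n},\ \ \frac{\sigma(k_n)}{Q_n},\ \ \frac1{\kappa\delta_n^2}\Big[\frac b{\sigma(x^*)}\cdot\frac{\varphi(\mu_n)-\varphi(\mu)}{\varphi(\mu)}-\frac{\gamma^*}{\sqrt n}\Big]\right)$$

*converges in distribution to $(\|w^*\|/h^*,\ h^*,\ F(k^*))$ for a Haar distributed pair $(\Lambda,\chi)$. Here the angle refers to the inner product $x^T\Sigma x'$, and*

$$\gamma^*=\frac{(1-\kappa^2)\,E\big((\xi-E\xi)^Tx^*\big)^3}{6\,\sigma(x^*)^3}.$$

**Proof.** By Remark 2.2, $u^*$ has a density. Conditioning on events of probability close to one, we may assume that it is supported in a compact set $\mathcal K$ as above. By Proposition 5.2, Lemma 5.1 and Skorokhod's representation along subsequences, it suffices to treat a deterministic sequence $u^*=u_n^*\in\mathcal K$ for which $X_n(u^*)$ converges to a regular pair $(\Lambda,\chi)$. Write $\iota=\iota_{n,u^*}$.

*Step 1: values at lattice directions.* Each $k=(w,h)\in\Lambda_+$ is the limit of $\iota k^{(n)}$ for primitive vectors $k^{(n)}\in L$, and $\nabla y_n(u^*)^Tk^{(n)}\to\chi(k)$ modulo one. We have

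$$\|k^{(n)}\|/Q\to h,\qquad d(k^{(n)})/\delta\to\|w\|/h.\tag{5.2}$$

Since $y_n$ is positively homogeneous,

$$y_n(k^{(n)})-\nabla y_n(u^*)^Tk^{(n)}=\tfrac12N\kappa\|k^{(n)}\|d(k^{(n)})^2+O(Q\delta^2)\to\frac{\|w\|^2}{2h}.$$

Thus $\theta_n(k^{(n)})\to\theta(k)$. By regularity, Corollary 3.3 applies to $k^{(n)}$ with a fixed $\varepsilon$. Its part (a), together with $\delta/N=o(\delta^2)$, gives

$$K_n(\hat k^{(n)})/(\kappa\delta^2)\to F(k).\tag{5.3}$$

*Step 2: locating the minimizers.* Let $u_n$ be any minimizers of $K_n$. By (5.3),

$$\limsup K_n(u_n)/(\kappa\delta^2)\le F(k^*)<0.\tag{5.4}$$

Now (4.2) yields $d(u_n)^2+\delta^2\le C/(ND_n(u_n))$, where constants may from here on depend on $(\Lambda,\chi)$. Hence $u_n$ lies in a cap $Z_n(k_n)$ with

$$\|k_n\|\le CQ,\qquad d(k_n)^2\le C/(N\|k_n\|).$$

For $(w_n,h_n)=\iota k_n$ this implies $0<h_n\le C$ and $\|w_n\|^2\le Ch_n$. Every subsequence therefore has a further subsequence along which $k_n=k^{(n)}$ for one fixed $k\in\Lambda_+$. We work along it.

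If $\theta(k)<0$, then Corollary 3.3(c) and (4.1) give $K_n(u_n)\ge-o(\delta^2)$, contradicting (5.4). So $\theta(k)>0$.

*Step 3: the minimizer is the centre of its cap.* Let $\tau$ be the parameter of $u_n$ in (3.5), and let $M=N\|k_n\|$. On the cap, $B_n$ has Lipschitz constant $O(\delta)$. Also $|e_n(\hat k_n)|\le C\delta^2$ and $\|u_n-\hat k_n\|\le\tau/M$. Corollary 3.3(b) gives

$$0\ge K_n(u_n)-K_n(\hat k_n)\ge\frac\tau M\Big(\frac1{C\ell}-C\delta\Big).$$

Since $\ell\delta\to0$, we get $\tau=0$, that is, $u_n=\hat k_n$. Then (5.3) and (5.4) force $k=k^*$.

The minimizers and the subsequence were arbitrary. So for all large $n$, the direction of $(k^*)^{(n)}$ is the only minimizer. The first two limits follow from (5.2). The third follows from (5.3) and (2.1), because $\gamma^*=\gamma(u^*)$ and $(\min J_{\mu_n})^2=O(1/n)=o(\delta^2)$. □

**Remark 5.4.** The limit law depends only on $m$. By (2.2) and $w^*\neq0$, both $n^{m/(2m+2)}\|x_n-x^*\|$ and its reciprocal are bounded in probability. If $\xi$ is symmetric about its mean, then $\gamma^*=0$. In that case the normal model overestimates the optimal cost with probability tending to one, by an amount of order $n^{-m/(m+1)}$.

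## 6. Conclusions

For the van de Panne–Popp model, the upper semicontinuity in [12, Corollary 5.9] can be strengthened to a Hölder estimate with exponent $\frac12$. No better modulus holds for all costs, even along the single sequence produced by one lattice distribution (Corollary 4.5(c)). Along that sequence, a Lipschitz estimate fails for every cost vector, and for almost every cost vector the critical exponent with respect to $\alpha$ is $m/(m+1)$. Theorem 5.3 identifies the cause: the perturbed program selects a decision with exactly rational proportions in order to profit from the rounding of a quantile.

We have treated one chance constraint and no other constraints. Joint chance constraints, active deterministic constraints, and discrete summands that do not lie in a lattice are not covered.
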